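# Generic existence without convexity for multiobjective optimal control problems with free end-time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bounded control systems $\dot x=f(x,u)$ with finitely many running costs. The control ranges over a compact metric space $U$, and the data are of class $C^r$ in the state ($0\le r\le\infty$) and continuous in the control. A system has the bang-bang property if every relaxed trajectory with $\dot x\neq0$ a.e. is a uniform limit of ordinary trajectories with the same duration, endpoints and costs. In state dimension at least two, this property is shown to be generic in the sense of Baire if and only if $r<2$ or $U$ has at most one isolated point. In particular it is generic for $r=\infty$ when $U$ is an interval or a ball. For systems with this property, feasible multiobjective problems with continuous endpoint costs and compact endpoint constraints have solutions without any convexity assumption. For time-dependent systems this holds for every closed preference. For autonomous systems it holds for the Pareto preference, when the running costs are nonnegative and stopping earlier is allowed and not penalized.

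**Keywords:** multiobjective optimal control, free end-time, nonconvex differential inclusion, bang-bang principle, singular arc, Baire category.

## 1 Introduction

Necessary conditions locate an optimal process only when there is one. Let $\prec$ be a preference in $R^m$ and $U$ a compact metric space. We study the existence of solutions of the multiobjective optimal control problem (MOC for short)

$$(P)\qquad \text{Minimize } g(a,x(a),b,x(b))+\int_a^bL(x(t),u(t))\,dt$$

over intervals $[a,b]$, measurable controls $u:[a,b]\to U$ and arcs $x\in W^{1,1}([a,b],R^n)$ such that

$$\dot x(t)=f(x(t),u(t))\ \text{ a.e.},\qquad (a,x(a),b,x(b))\in C .$$

Here $g$ and $L$ take values in $R^m$, and $a=b$ is allowed. Put $\Phi=(f,L)$ and $y=(x,z)$, where $z$ is the accumulated running cost. The dynamics become the nonconvex inclusion $\dot y\in\Phi(x,U)$. Its solutions are called *ordinary* trajectories, and those of $\dot y\in\operatorname{co}\Phi(x,U)$ are called *relaxed*.

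Kien, Wong and Yao [14], following Vinter [20] and Zhu [23], studied necessary conditions for such problems without assuming that the velocity sets are convex. Filippov's existence theorem does require convexity (see [7]). The following property is what is needed to dispense with it.

**(B)** *For every relaxed trajectory $y$ on $[a,b]$ with $\dot x\ne0$ a.e. and every $\epsilon>0$, there is an ordinary trajectory $\tilde y$ on $[a,b]$ with $\tilde y(a)=y(a)$, $\tilde y(b)=y(b)$ and $\|\tilde y-y\|_\infty\le\epsilon$.*

We call (B) the *bang-bang property*. It does not involve $g$, $C$ or $\prec$.

For systems that are linear in the state, results of this kind are due to Neustadt [18] and Olech [19]. Cellina and Colombo [6] and Bressan and Piccoli [5] replaced linearity by concavity assumptions. Other existence theorems impose conditions on the extremals of the given problem; see Mordukhovich [16] and the recent Palais–Smale condition of Coron, Deng and Zhang [9].

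Generic existence theorems were proved by Ioffe and Zaslavski [12] and Zaslavski [22]. They concern residual sets of problems, so the endpoint data are either fixed in advance or perturbed as well. Donchev [10] showed that a generic continuous inclusion has the relaxation property, which does not preserve the final point.

The obstruction to (B) is an optimal singular arc. For smooth control-affine systems such arcs survive small smooth perturbations (see [4], and [3, 8] for their generic structure). One might therefore expect (B) to fail on an open set in any class of nonlinear systems.

The aim of this paper is to decide when it does. We take bounded data that are $C^r$ in $x$ and depend continuously on $u$, with the $C^r$ topology uniformly in $u$. For $r=1$ this is the regularity used in the classical maximum principle. Theorem 4.1 states that, for $n\ge2$,

$$\text{(B) is generic}\iff r<2\ \text{ or }\ U\text{ has at most one isolated point.}$$

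Thus, when $U$ is an interval or a ball, (B) is generic even among autonomous systems that are $C^\infty$ in the state. For finitely many controls (at least two) the threshold is exactly $r=2$. As far as we know, generic results of this kind were not available even for scalar time-optimal problems.

Existence for (P) follows in Theorem 4.2, with one residual set serving all the admissible endpoint data. For autonomous systems we need $L\ge0$ and an end-time that may be moved earlier. This lets us cut out the times at which a relaxed trajectory is at rest. Example 4.6 shows that these times are a real obstruction.

The main step is Lemma 3.1. We replace each vector field by a compact family of fields that are $C^\infty$-close to it. The family is chosen so that maximizing over it cancels almost all of the quantity in Kelley's condition [13], which is the quantity that makes a singular arc stable. A second small perturbation then tilts the singular set so steeply that no trajectory can advance along it in a prescribed direction.

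Three sections follow. Section 2 fixes the setting and collects auxiliary results. Section 3 removes singular arcs from generic systems. Section 4 contains the results for (P) and two examples.

## 2 Preliminaries and auxiliary results

Let $d=n+m$ and let $\pi:R^d\to R^n$ be the projection $(x,z)\mapsto x$. Lebesgue measure is written $|\cdot|$. We treat two cases together.

- In the *autonomous case*, $A=E=R^d$.
- In the *time-dependent case*, $A=\{v\in R^d:v_1=1\}$ and $E=\{v\in R^d:v_1=0\}$. The coordinate $x_1$ is then the time.

For $Y=A$ or $Y=E$, let $C^\infty(Y)$ consist of the maps $R^n\to Y$ that are bounded with all their derivatives. It carries the topology of uniform convergence of each derivative. For real $r\ge0$, let $C^r(Y)$ be its completion in the uniform $C^r$ norm (the Hölder norm if $r$ is not an integer). We call these maps *fields*, and put

$$[X,X']=DX'\,\pi X-DX\,\pi X' .$$

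Brackets take values in $E$.

The space of systems is $\mathcal S^r=C(U,C^r(A))$, with uniform convergence in $u$. If $U$ is a finite subset of a Euclidean space, $\mathcal S^r_{\rm aff}$ denotes the closed subset of systems that are affine in $u$. These spaces are completely metrizable. A property is *generic* if it holds outside a countable union of nowhere dense sets.

We use two standard facts.

1. Relaxed trajectories are exactly the solutions of $\dot y=\int_U\Phi(x,u)\,d\mu_t(u)$ for measurable families $\mu_t$ of probability measures. Uniform limits of relaxed trajectories are relaxed trajectories (see [20, 21]).
2. A bounded measurable multifunction with nonempty compact values in $R^m$, defined on a measurable subset of a compact interval, has the same integral as its convex hull (Aumann [2]).

The first lemma combines Warga's controllability argument [21] with Goh's condition [11], by Krener's method of high-order variations [15]. Related results are in [17]. We give a proof because we need a conclusion that is stable under uniformly small perturbations.

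**Lemma 2.1** *Let $V_1,\dots,V_N\in C^1(A)$, and let $\dot y=\sum_i\lambda_i(t)V_i(x)$ on $[0,\ell]$, where $\ell>0$ and $\lambda$ is a measurable probability vector. Call $i$ active at $t$ if $\lambda_i(t)>0$. At least one of the following holds.*

*(i) There is a Lipschitz arc $p:[0,\ell]\to E\setminus\{0\}$ with $|\dot p|\le\max_i\|DV_i\|_\infty|p|$ such that, for a.e. $t$ and all active $i,j$,*

$$\langle p(t),V_i(x(t))\rangle=\max_l\langle p(t),V_l(x(t))\rangle,\qquad\langle p(t),[V_i,V_j](x(t))\rangle=0 .$$

*(ii) There is $\delta>0$ with the following property. Let $\tilde V_i\in C^0(A)$ satisfy $\|\tilde V_i-V_i\|_\infty<\delta$. Let $\ell',y_0,y_1$ be within $\delta$ of $\ell,y(0),y(\ell)$, with $y_1-y_0\in\ell'A$. Then some trajectory that switches finitely often among the $\tilde V_i$ joins $y_0$ to $y_1$ in time $\ell'$.*

**Proof.** The subspace $E$ is invariant for the equation linearized along $y$. Let $M(t):E\to E$ be its transition map from time $t$ to time $\ell$. Let $\mathcal K$ be the convex cone generated by the vectors

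$$M(t)(V_j-V_i)(x(t))\quad(i\text{ active}),\qquad M(t)[V_i,V_j](x(t))\quad(i,j\text{ active}),$$

where $t\in(0,\ell)$ is a Lebesgue point of $\lambda$. If $\mathcal K\ne E$, some nonzero $p_\ell\in E$ is nonpositive on $\mathcal K$. Then $p(t)=M(t)^Tp_\ell$ satisfies (i).

Suppose that $\mathcal K=E$. Finitely many nonzero generators $v_\nu$ then span $E$ positively, and this persists under small changes of the $v_\nu$. Indices that are active at a Lebesgue point are also active at other Lebesgue points arbitrarily close to it. So we may assume that the $v_\nu$ come from distinct times. For each of them we modify $\lambda$ on $[t,t+\varepsilon]$.

For a generator of the first kind, transfer the weight of $i$ to $j$. This changes $y(t+\varepsilon)$ by $\varepsilon\lambda_i(t)(V_j-V_i)(x(t))+o(\varepsilon)$.

For a generator of the second kind, put $a_l=\int_t^{t+\varepsilon}\lambda_l$. Follow each $V_l$, $l\ne i,j$, for the time $a_l/2$. Then follow $V_i$ for $a_i$ and $V_j$ for $a_j$. Finally follow the other $V_l$ for $a_l/2$ each, in reverse order. For arbitrary weights one has

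$$y(t+\varepsilon)=y(t)+\sum_la_lV_l+\sum_{l,l'}I_{ll'}\,DV_{l'}\pi V_l+o(\varepsilon^2),\qquad I_{ll'}=\iint_{t<s<s'<t+\varepsilon}\lambda_l(s)\lambda_{l'}(s')\,ds\,ds',$$

with the fields evaluated at $x(t)$. The original weights give $I_{ll'}=a_la_{l'}/2+o(\varepsilon^2)$. The modified weights give the same $a_l$, and $I_{ll'}=a_la_{l'}/2$ except for $I_{ij}=a_ia_j$ and $I_{ji}=0$. Hence $y(t+\varepsilon)$ changes by $\frac12\varepsilon^2\lambda_i(t)\lambda_j(t)[V_i,V_j](x(t))+o(\varepsilon^2)$.

Perform these modifications together, with the leading coefficients $s_\nu\ge0$ as parameters. The flows are $C^1$, so the endpoint is $y(\ell)+\sum s_\nu v_\nu+o(|s|)$. Writing the vectors of a basis of $E$ and their negatives as nonnegative combinations of the $v_\nu$, we obtain a continuous map $\xi\mapsto s(\xi)=O(|\xi|)$ with $\sum s_\nu(\xi)v_\nu=\xi$. For some $\rho>0$, the endpoint is therefore within $\rho/8$ of $y(\ell)+\xi$ whenever $\xi\in E$ and $|\xi|\le\rho$.

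Next divide $[0,\ell]$ into many equal parts. On each part follow $V_1,\dots,V_N$ in turn, for times equal to the integrals of the modified weights. The switching times depend continuously on $\xi$. For a fine enough division the endpoint is within $\rho/4$ of $y(\ell)+\xi$.

Rescale these switching times to $[0,\ell']$, start at $y_0$, and use the fields $\tilde V_i$. If these fields are smooth, the endpoint $Y(\xi)$ is continuous in $\xi$, and $y_1-Y(\xi)\in E$. By Gronwall's inequality with the Lipschitz constants of the $V_i$, the map $\xi\mapsto\xi+y_1-Y(\xi)$ sends the ball $\{|\xi|\le\rho\}$ into itself when $\delta$ is small. Brouwer's theorem gives the required trajectory. For continuous $\tilde V_i$, approximate by smooth fields and pass to a convergent subsequence of the parameters $\xi$ and the trajectories. $\square$

We next measure how far a curve can advance in a given direction inside a set. The notion is adapted from the width used by Alberti, Csörnyei and Preiss [1]. Fix a unit vector $e\in R^n$ and numbers $k,K\ge1$, and put

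$$\Omega=\{(x,p)\in R^n\times E:|x|\le k,\ |p|=1\}.$$

For a compact set $Z\subset\Omega$ define

$$\operatorname{wd}(Z)=\sup\big|\{\langle e,x(t)\rangle:(x(t),p(t))\in Z\}\big|,$$

where the supremum is over all $K$-Lipschitz curves $(x,p):[0,1]\to\Omega$. The width is monotone and subadditive.

**Lemma 2.2** *Let $Z_j,Z\subset\Omega$ be compact. If every cluster point of a sequence of points of the $Z_j$ lies in $Z$, then $\limsup_j\operatorname{wd}(Z_j)\le\operatorname{wd}(Z)$.*

**Proof.** Pass to a subsequence that realizes the upper limit and along which nearly optimal curves converge uniformly. Let $S_j$ be the sets measured for these curves, and $S$ the compact set measured for the limit curve and $Z$. Every open neighborhood of $S$ contains $S_j$ for large $j$. Hence $\limsup|S_j|\le|S|$. $\square$

We end the section with preferences. We assume that $\prec$ is irreflexive and put $\mathcal L[v]=\{v':v'\prec v\}$. The next definition follows [23, 14]. It covers the Pareto preference, for which $v'\prec v$ means $v'\le v$ and $v'\neq v$.

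**Definition 2.3** *The preference $\prec$ is closed if (a) $v\in\overline{\mathcal L[v]}$ for every $v$, and (b) $\overline{\mathcal L[v']}\subset\mathcal L[v]$ whenever $v'\prec v$.*

**Lemma 2.4** *For a closed preference, every nonempty compact set $Q\subset R^m$ has a minimal element.*

**Proof.** By (b), the preference is transitive. Take a maximal chain $\Gamma\subset Q$. The sets $Q\cap\overline{\mathcal L[v]}$, $v\in\Gamma$, are nonempty, compact and nested, so they have a common point. If $\Gamma$ had no least element, (b) would place this point strictly below all of $\Gamma$, contrary to maximality. The least element of $\Gamma$ is minimal in $Q$. $\square$

## 3 Singular arcs of generic systems

Fix $e,k,K$ as above and a number $\eta>0$. For a field $G$ in $C^\infty(A)$ or $C^\infty(E)$, put

$$\mathcal DV=[G,V],\qquad\gamma(x)=\langle e,\pi G(x)\rangle .$$

For a compact set $\mathcal V$ of fields and $i=1,2$, let $Z_i(G,\mathcal V)$ be the set of $(x,p)\in\Omega$ such that $|\gamma(x)|\ge\eta$ and

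$$\langle p,\mathcal D^iV(x)\rangle=0\quad\text{for some }V\text{ that maximizes }\langle p,V(x)\rangle\text{ over }\mathcal V .$$

Singular arcs will lie in sets of the form $Z_1$. The set $Z_2$ is where Kelley's quantity vanishes.

**Lemma 3.1** *Give the nonempty compact subsets of $C^\infty(A)$ the Hausdorff metric. For every $G$ and $\delta>0$, the sets $\mathcal V$ with $\operatorname{wd}Z_1(G,\mathcal V)<\delta$ form an open dense family.*

**Proof.** We omit $G$ from the notation. Limits of maximizers are maximizers, so by Lemma 2.2 the conditions $\operatorname{wd}Z_i(\mathcal V)<\delta$ are open. Finite sets are dense, so it remains to approximate a finite set $\mathcal V$.

Let $\mathcal C$ consist of the vectors of an orthonormal basis of $E$ and their negatives. Then $\max_{c\in\mathcal C}\langle p,c\rangle\ge c_0:=d^{-1/2}$ on $\Omega$. Let $\tau$ be a smooth function, bounded with all its derivatives, that equals $\langle e,x\rangle$ near $\{|x|\le k\}$. For a *mesh* $\Delta\in(0,1)$ and $s\in\Delta\mathbb Z\cap[-k-1,k+1]$, put

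$$\psi_s=\beta(\tau-s)(s+\Delta-\tau),\qquad\beta=(2k+2)^{-2}.$$

Each derivative of $\psi_s$ is bounded uniformly in $s$ and $\Delta$. For $|x|\le k$ we have $|\psi_s(x)|<1$ and $\max_s\psi_s(x)\ge0$. Moreover $\psi_s(x)\ge0$ exactly when $\tau(x)\in[s,s+\Delta]$, and then

$$\psi_s=O(\Delta^2),\qquad D\psi_s=O(\Delta),\qquad D^2\psi_s=-2\beta\,e\otimes e. \tag{1}$$

We shall also use the identity

$$\mathcal D(\psi c)=(D\psi\,\pi G)\,c+\psi\,\mathcal Dc. \tag{2}$$

*Step 1. There are finite sets $\mathcal V_1$ arbitrarily close to $\mathcal V$ with $\operatorname{wd}Z_2(\mathcal V_1)<\delta$.*

Take an integer $I$, and let the label $\alpha_s$ run periodically through $1/I,2/I,\dots,1$ as $s$ runs through the grid. Define

$$\mathcal V_1=\{V+\varepsilon(1+\alpha_s\psi_s)c:\ V\in\mathcal V,\ c\in\mathcal C,\ s\text{ in the grid}\}.$$

As $\varepsilon\downarrow0$ this set tends to $\mathcal V$, uniformly in $I$ and $\Delta$. Fix a small $\varepsilon$.

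Since $1+\alpha_s\psi_s>0$, a maximizer at $(x,p)$ has $\langle p,c\rangle\ge c_0$ and $\tau(x)\in[s,s+\Delta]$. At such a point, (1) and (2) give $\mathcal D^2(\psi_sc)=-2\beta\gamma^2c+O(\Delta)$. So at each point of $Z_2(\mathcal V_1)$ there are such $V,c,s$ with

$$\alpha_s=R_{V,c}(x,p)+O(\Delta),\qquad R_{V,c}=\frac{\langle p,\mathcal D^2(V+\varepsilon c)\rangle}{2\varepsilon\beta\gamma^2\langle p,c\rangle}. \tag{3}$$

The function $R_{V,c}$ is uniformly continuous on the part of $\Omega$ where $|\gamma|\ge\eta$ and $\langle p,c\rangle\ge c_0$. Choose an integer $P$ such that all the $R_{V,c}$ vary by less than $1/(3I)$ over distances at most $K/P$. Take $\Delta$ so small that the error in (3) is less than $1/(3I)$.

Consider a $K$-Lipschitz curve, one of the $P$ equal subintervals of $[0,1]$, and one pair $(V,c)$. On this subinterval (3) permits at most one label. The values of $\tau$ lie in an interval of length $K/P$, in which the grid cells with a given label have measure at most $K/(PI)+\Delta$. Summing gives

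$$\operatorname{wd}Z_2(\mathcal V_1)\le\#\mathcal V\cdot\#\mathcal C\cdot(K/I+P\Delta).$$

This is less than $\delta$ if we choose first $I$, then $P$, then $\Delta$.

*Step 2. A family that cancels Kelley's quantity.*

By Step 1 we may assume that $\mathcal V$ is finite and $\operatorname{wd}Z_2(\mathcal V)<\delta$. Fix an arbitrarily small $\varepsilon>0$ such that the same inequality holds for $\mathcal V'=\mathcal V+\varepsilon\mathcal C$.

For $\kappa_0>0$, let $Y$ be the set of $(x,p)\in\Omega$ with $|\gamma|\ge\eta$ at which some $V'\in\mathcal V'$ satisfies

$$\langle p,V'\rangle\ge\max_{X\in\mathcal V'}\langle p,X\rangle-\kappa_0,\qquad|\langle p,\mathcal D^2V'\rangle|\le\kappa_0 .$$

By Lemma 2.2 we can fix $\kappa_0$ so that $\operatorname{wd}Y<\delta$.

For small $\rho>0$ take the mesh $\Delta=\rho^2$. Let $\mathcal V_2$ be the compact set of all fields

$$W=V'+h\,\mathcal DV'+(1+\sqrt\rho)\frac{h^2}{2}\,\mathcal D^2V'+\varepsilon\psi_sc,\qquad V'=V+\varepsilon c, \tag{4}$$

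with $V\in\mathcal V$, $c\in\mathcal C$, $|h|\le\rho$ and $s$ in the grid. It is as close to $\mathcal V$ as we wish when $\varepsilon$ and $\rho$ are small. In the rest of the proof, implied constants may depend on everything fixed so far, but not on $\rho$ or $s$.

Let $(x,p)\in Z_1(\mathcal V_2)\setminus Y$, and let $W$ be a maximizer with $\langle p,\mathcal DW(x)\rangle=0$. Comparing $W$ with the members that have $h=0$, we get

$$\langle p,V\rangle+\varepsilon(1+\psi_s)\langle p,c\rangle\ \ge\ \max_{X\in\mathcal V}\langle p,X\rangle+\varepsilon\max_{c'\in\mathcal C}\langle p,c'\rangle-O(\rho). \tag{5}$$

Hence $\langle p,c\rangle>0$ for small $\rho$. Maximality in $s$ then gives $\tau(x)\in[s,s+\rho^2]$. By (1) and (5), $\langle p,c\rangle\ge c_0/2$, and $V'$ is within $O(\rho)$ of being maximal in $\mathcal V'$.

Put

$$\theta=\langle p,\mathcal DV'\rangle,\qquad\kappa=\langle p,\mathcal D^2V'\rangle,\qquad\chi=\langle p,\mathcal D^3V'\rangle .$$

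Since $(x,p)\notin Y$, we have $|\kappa|>\kappa_0$. The equation $\langle p,\mathcal DW\rangle=0$ reads

$$\theta+h\kappa+(1+\sqrt\rho)\frac{h^2}2\chi+\varepsilon\langle p,\mathcal D(\psi_sc)\rangle=0. \tag{6}$$

By (1) and (2), it implies $\theta+h\kappa=O(\rho^2)$.

The number $h$ maximizes $h\theta+(1+\sqrt\rho)\kappa h^2/2$ on $[-\rho,\rho]$. Two cases are therefore impossible for small $\rho$.

- If $\kappa>0$, then $|h|=\rho$ and $h\theta\ge0$. This gives $|\theta+h\kappa|\ge\kappa_0\rho$.
- If $\kappa<0$ and $|h|=\rho$, then $h\big(\theta+(1+\sqrt\rho)\kappa h\big)\ge0$. This gives $|\theta+h\kappa|\ge\kappa_0\rho^{3/2}$.

So $|h|<\rho$ and $h=-\theta/((1+\sqrt\rho)\kappa)$. In particular $\theta=O(\rho)$, and (6) becomes

$$\Theta_{V,c,s}(x,p):=\frac{\sqrt\rho}{1+\sqrt\rho}\,\theta+\frac{\theta^2\chi}{2(1+\sqrt\rho)\kappa^2}+\varepsilon\langle p,\mathcal D(\psi_sc)\rangle=0. \tag{7}$$

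*Step 3. The width of $Z_1(\mathcal V_2)$.*

Take a $K$-Lipschitz curve $(x,p)$, and let $T$ be the set of times that it spends in $Z_1(\mathcal V_2)\setminus Y$. There are finitely many functions $\Theta_{V,c,s}$, each smooth where its $\kappa$ is nonzero. Along the curve, each has derivative zero at almost every time at which it vanishes.

At a.e. $t\in T$, differentiate the function that Step 2 provides. Its first term contributes $O(\sqrt\rho)$ and its second $O(\rho)$. By (1) and (2), its third contributes $-2\varepsilon\beta\gamma\langle p,c\rangle\langle e,\dot x\rangle+O(\rho^2)$. Since $|\gamma|\ge\eta$ and $\langle p,c\rangle\ge c_0/2$, we obtain

$$\langle e,\dot x(t)\rangle=O(\sqrt\rho)\quad\text{for a.e. }t\in T .$$

The image of $T$ under $\langle e,x(\cdot)\rangle$ thus has measure $O(\sqrt\rho)$, uniformly over the curves. Consequently

$$\operatorname{wd}Z_1(\mathcal V_2)\le\operatorname{wd}Y+O(\sqrt\rho)<\delta$$

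for small $\rho$. $\square$

To see what (4) does, take $\dot x_1=1$, $\dot x_2=\pm1$ and $L=x_2^2$, with the singular arc $x_2=0$. Each cost $x_2^2+2hx_2+(1+\sqrt\rho)h^2$, $|h|\le\rho$, is close to $L$ with all its derivatives on bounded sets. Yet near $x_2=0$ their minimum is $\frac{\sqrt\rho}{1+\sqrt\rho}x_2^2$. The valley is now so flat that the last term of (4) moves its bottom faster than the state can follow.

Lemma 3.1 replaces one field by many, which requires spare control values. When $r<2$, a single perturbing field is enough.

**Lemma 3.2** *If $r<2$, there is $w\in C^r(E)\cap C^1(E)$ such that $\operatorname{wd}Z_1(G,\{X+\varepsilon w\})=0$ for every $G$ as above, every $X\in C^\infty(A)$ and every $\varepsilon>0$.*

**Proof.** Choose $\alpha\in(0,1)$ with $r<1+\alpha$. Put $\nu_j=2^{j^2}$, and let $c_j$ run periodically through an orthonormal basis of $E$. Define

$$w(x)=\Psi(\langle e,x\rangle),\qquad\Psi(s)=\sum_{j\ge1}\nu_j^{-1-\alpha}\sin(\nu_js)\,c_j .$$

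The series converges in the $C^r$ and $C^1$ norms.

Let $T$ be the set of times that a Lipschitz curve $(x,p)$ spends in $Z_1$, and put $\tau(t)=\langle e,x(t)\rangle$. Suppose that $|\tau(T)|>0$. Then $T$ has a density point $t_0$ at which $\dot\tau(t_0)$ exists and is nonzero. On $T$ we have

$$\varepsilon\gamma\,\langle p,\Psi'(\tau)\rangle=-\langle p,\mathcal DX-\varepsilon DG\,\pi w\rangle .$$

The right side is Lipschitz in $t$, $|\gamma|\ge\eta$, and $\Psi'$ is bounded. Hence

$$\langle p(t_0),\Psi'(\tau(t))-\Psi'(\tau(t_0))\rangle=O(|t-t_0|),\qquad t\in T. \tag{8}$$

By the choice of $t_0$, for large $j$ there is $t_j\in T$ with $t_j-t_0=O(1/\nu_j)$ and $|\cos(\nu_j\tau(t_j))-\cos(\nu_j\tau(t_0))|\ge1/2$. At $t=t_j$, the terms of the series other than the $j$th contribute

$$O\Big(\nu_j^{-1}\sum_{i<j}\nu_i^{1-\alpha}+\sum_{i>j}\nu_i^{-\alpha}\Big)=o(\nu_j^{-\alpha})$$

to the left side of (8). The $j$th term has absolute value at least $\frac12\nu_j^{-\alpha}|\langle p(t_0),c_j\rangle|$. So $\langle p(t_0),c_j\rangle\to0$, which contradicts $|p(t_0)|=1$. $\square$

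Call a relaxed trajectory $y$ on $[t,t+\ell]$ *interior* if every point of $y(t+\ell)+E$ close enough to $y(t+\ell)$ is reached from $y(t)$ in time $\ell$ by an ordinary trajectory.

**Theorem 3.3** *Assume that $r<2$ or that $U$ has at most one isolated point. Then a generic $\Phi\in\mathcal S^r$ has the following property.*

**(I)** *Let $y$ be a relaxed trajectory with control $\mu$. For almost every $t$ at which $\dot x(t)\ne0$ and $f(x(t),\cdot)$ is not $\mu_t$-a.e. constant, the restriction of $y$ to $[t,t+\ell]$ is interior for all small $\ell>0$.*

*If $r<2$, the same is true in $\mathcal S^r_{\rm aff}$.*

**Proof.** In Steps 1–3 we assume that $r<2$ or that $U$ has no isolated point.

*Step 1. Reduction to countably many conditions.*

Let $e$ range over a countable dense subset of the unit sphere of $R^n$, and $k,l$ over the positive integers. Let $\sigma_e(t)$ be the variance of $\langle e,f(x(t),\cdot)\rangle$ under $\mu_t$. Say that $(y,\mu)$ on $[0,\ell]$ has *type* $(e,k,l)$ if $\ell\le1$, $|x|\le k$, $|\dot x|\le k$ and

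$$\int_0^\ell\Big(\langle e,\dot x\rangle-2k(1-k\sigma_e)^+\Big)dt\ge\frac1l. \tag{9}$$

Let $\mathcal B_{e,k,l}$ be the set of systems that have a trajectory of this type which is not interior.

A system outside all the $\mathcal B_{e,k,l}$ has property (I). Indeed, let $t$ be a time as in (I) that is a Lebesgue point of $\dot x$ and of all the $\sigma_e$. As a function of $e$, $\sigma_e(t)$ is a nonzero nonnegative quadratic form. So we can choose $e$ with $\langle e,\dot x(t)\rangle>0$ and $\sigma_e(t)>0$. Choose $k$ larger than $\|x\|_\infty$, $\|\dot x\|_\infty$ and $1/\sigma_e(t)$. The mean of the integrand in (9) over $[t,t+\ell]$ tends to $\langle e,\dot x(t)\rangle$. For each small $\ell$, the restriction therefore has type $(e,k,l)$ for some $l$, after a shift of time.

It remains to show that $\mathcal B=\mathcal B_{e,k,l}$ is nowhere dense. Given $\Phi$, we construct a nearby system $\tilde\Phi$ outside the closure of $\mathcal B$.

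*Step 2. Construction of $\tilde\Phi$.*

Let $\mathcal N$ be a convex symmetric neighborhood of $0$ in $C^r(E)$. Choose distinct points $u_1,\dots,u_N$ with open neighborhoods $O_1,\dots,O_N$ covering $U$, such that $\Phi(\cdot,u)-\Phi(\cdot,u_\alpha)\in\mathcal N$ for $u\in O_\alpha$. Choose $X_\alpha\in C^\infty(A)$ with $X_\alpha-\Phi(\cdot,u_\alpha)\in\mathcal N$. Put

$$\eta=\frac1{4k},\qquad K=k+1+\max_\alpha\|DX_\alpha\|_\infty .$$

There is a nonempty finite set $\mathcal W\subset\mathcal N\cap C^1(E)$, with $\|w\|_\infty,\|Dw\|_\infty\le\eta$ for $w\in\mathcal W$, such that

$$\sum_{\alpha,\alpha'}\operatorname{wd}Z_1(X_{\alpha'}-X_\alpha,\;X_\alpha+\mathcal W)<\frac1l. \tag{10}$$

If $r<2$, take the singleton given by Lemma 3.2 with a small $\varepsilon$. Otherwise use Lemma 3.1. The compact sets $\mathcal W\subset C^\infty(E)$ that make every term of (10) less than $1/(lN^2)$ form an open dense family. This family contains finite sets arbitrarily close to $\{0\}$.

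For $i=(\alpha,w)$, $w\in\mathcal W$, put $V_i=X_\alpha+w$ and choose distinct points $\bar u_i\in O_\alpha$. If $r<2$, take $\bar u_i=u_\alpha$. Otherwise the choice is possible because each $O_\alpha$ is infinite. The open sets $O_\alpha\setminus\{\bar u_{i'}:i'\ne i\}$ cover $U$. Let $(\varphi_i)$ be a partition of unity subordinate to them, and define

$$\tilde\Phi(\cdot,u)=\sum_i\varphi_i(u)V_i .$$

Then $\tilde\Phi(\cdot,\bar u_i)=V_i$, and $\tilde\Phi(\cdot,u)-\Phi(\cdot,u)\in3\mathcal N$ for all $u$.

In $\mathcal S^r_{\rm aff}$, take $O_\alpha=\{u_\alpha\}$ and choose the $X_\alpha$ affine in $u_\alpha$. Since $\mathcal W$ is a singleton, $\tilde\Phi$ is affine too.

*Step 3. $\tilde\Phi$ is not in the closure of $\mathcal B$.*

Suppose that $\Phi^j\to\tilde\Phi$, and that $\Phi^j$ has a trajectory $(y^j,\mu^j)$ on $[0,\ell_j]$ of type $(e,k,l)$ which is not interior. We may take $z^j(0)=0$. Put $\lambda^j_i(t)=\int\varphi_i\,d\mu^j_t$. Extend $y^j$ to $[0,1]$ by its final value and $\lambda^j$ by a fixed probability vector.

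Along a subsequence, $\ell_j\to\ell\ge1/(kl)$, $y^j\to y$ uniformly, and $\lambda^j\to\lambda$ weakly\* in $L^\infty$. Then $\dot y=\sum\lambda_iV_i(x)$ on $[0,\ell]$, with $|x|,|\dot x|\le k$.

Let $\sigma(t,\lambda)$ be the variance of the numbers $\langle e,\pi V_i(x(t))\rangle$ with weights $\lambda_i$. By Jensen's inequality, the variance in (9) for $y^j$ is at most $\sigma(t,\lambda^j(t))+o(1)$, uniformly in $t$. The function $\lambda\mapsto(1-k\sigma(t,\lambda))^+$ is convex, so its integral is weakly lower semicontinuous. Hence (9) holds for $y$, with $\sigma(t,\lambda(t))$ in place of $\sigma_e$.

Put $T=\{t\in[0,\ell]:\sigma(t,\lambda(t))>1/(2k)\}$ and $\tau(t)=\langle e,x(t)\rangle$. Since $\tau$ is $k$-Lipschitz, (9) gives

$$|\tau(T)|\ \ge\ \tau(\ell)-\tau(0)-k\,\big|[0,\ell]\setminus T\big|\ \ge\ \frac1l. \tag{11}$$

At $t\in T$, two of the numbers $\langle e,\pi V_i(x(t))\rangle$ with positive weight differ by more than $\sqrt{2/k}>4\eta$. So there are $\alpha,\alpha'$, both with positive marginal weight, such that $|\langle e,\pi(X_{\alpha'}-X_\alpha)(x(t))\rangle|\ge\eta$.

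Let $\hat\lambda(t)$ be the product of the two marginals of $\lambda(t)$. Because $V_{(\alpha,w)}=X_\alpha+w$, the weights $\hat\lambda$ produce the same trajectory $y$. Apply Lemma 2.1 with these weights.

Suppose that alternative (i) holds. At a.e. $t\in T$, take $\alpha,\alpha'$ as above and any $w$ of positive marginal weight. Both $(\alpha,w)$ and $(\alpha',w)$ are active. So $w$ maximizes $\langle p,w\rangle$ over $\mathcal W$, and

$$\langle p,[X_{\alpha'}-X_\alpha,\,X_\alpha+w]\rangle=\langle p,[X_{\alpha'}+w,\,X_\alpha+w]\rangle=0 .$$

The $K$-Lipschitz curve $(x,p/|p|)$, extended as a constant beyond $\ell$, thus lies in one of the sets in (10) at a.e. $t\in T$. This contradicts (11).

Hence alternative (ii) holds. Apply it with $\tilde V_i=\Phi^j(\cdot,\bar u_i)$, $\ell'=\ell_j$, $y_0=y^j(0)$ and $y_1\in y^j(\ell_j)+E$ near $y^j(\ell_j)$. It shows that $y^j$ is interior for large $j$, a contradiction.

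*Step 4. The case of exactly one isolated point $u_0$, with $r\ge2$.*

We may assume that $U\ne\{u_0\}$. Then $U\setminus\{u_0\}$ is compact and has no isolated point.

In the time-dependent case $f(\cdot,u_0)$ has no zero. In the autonomous case, Sard's theorem shows that the systems for which its zeros in a given closed ball are nondegenerate form an open dense set. So generically its zeros are isolated. Then $f(x(t),u_0)\ne0$ at a.e. time at which $\dot x(t)\neq0$.

We may therefore add to the definition of type the condition $|\langle e,f(x(t),u_0)\rangle|\ge1/k$ on $[0,\ell]$. Step 1 remains valid, with $e$ and $k$ chosen to meet this condition too.

In Step 2, carry out the construction on $U\setminus\{u_0\}$, and let $\tilde\Phi(\cdot,u_0)=X_0$ be a smooth approximation of $\Phi(\cdot,u_0)$. Include $X_0$ among the $V_i$ and in the definition of $K$. Add the terms $\operatorname{wd}Z_1(X_0,X_\alpha+\mathcal W)$ to the sum (10), as Lemma 3.1 allows.

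In Step 3, keep the weight of $X_0$, and replace the conditional weights of the other fields by the product of their marginals. At a time $t\in T$ where $X_0$ is inactive, nothing changes. Where $X_0$ is active, some $X_\alpha+w$ is also active, because the variance is positive. Alternative (i) and the added condition then place the curve in $Z_1(X_0,X_\alpha+\mathcal W)$. The same contradiction follows. $\square$

## 4 The bang-bang principle and existence for MOC

We can now state the main result. It applies to both the autonomous and the time-dependent case.

**Theorem 4.1** *Let $0\le r\le\infty$.*

*(i) If $r<2$ or $U$ has at most one isolated point, a generic system in $\mathcal S^r$ has property (B). If $r<2$, so does a generic system in $\mathcal S^r_{\rm aff}$.*

*(ii) If $n\ge2$, $r\ge2$ and $U$ has at least two isolated points, (B) fails on a nonempty open subset of $\mathcal S^r$.*

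**Proof.** Part (ii) is Example 4.5 below. For (i), by Theorem 3.3 it suffices to show that (I) implies (B).

Let $(y,\mu)$ be relaxed with $\dot x\ne0$ a.e., and let $\epsilon'>0$. By (I) and Vitali's covering theorem, there are at most countably many disjoint closed intervals of length at most $\epsilon'$ with the following two properties. The restriction of $y$ to each of them is interior. On the complement $S$ of their union, $f(x(t),\cdot)$ is $\mu_t$-a.e. constant for a.e. $t$.

On each interval replace $y$ by an ordinary trajectory with the same endpoints. The new velocity is bounded and has the same integral over each interval. So it defines a relaxed trajectory that equals $y$ on $S$ and at $a$ and $b$.

For a.e. $t\in S$, the measure $\mu_t$ is carried by the compact set $U(t)=\{u:f(x(t),u)=\dot x(t)\}$. Hence $\dot z(t)\in\operatorname{co}L(x(t),U(t))$. Divide $[a,b]$ into pieces of length at most $\epsilon'$. On the part of $S$ in each piece, Aumann's theorem and measurable selection give a control $u(t)\in U(t)$ with the same integral of $L$. This leaves the $x$-component unchanged, and $\Phi$ does not depend on $z$.

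The resulting trajectory $\tilde y$ is ordinary, has the endpoints of $y$, and satisfies $\|\tilde y-y\|_\infty\le4\epsilon'\sup|\Phi|$. $\square$

Let $\mathcal J$ and $\mathcal J_{\rm rel}$ be the sets of cost vectors of the ordinary and of the relaxed feasible processes of (P). A *solution* of (P) is an ordinary feasible process whose cost is minimal in $\mathcal J$. We use the following hypotheses. Inequalities between vectors are componentwise.

(H1) $C$ is compact, $g$ is continuous, and a relaxed feasible process exists.

(H2) $L\ge0$. Whenever $(a,x_0,b,x_1)\in C$ and $a\le b'\le b$, one has $(a,x_0,b',x_1)\in C$ and $g(a,x_0,b',x_1)\le g(a,x_0,b,x_1)$.

The condition $L\ge0$ holds on a nonempty open set of systems, so it is compatible with genericity.

**Theorem 4.2** *Let $\Phi$ have property (B).*

*(i) In the time-dependent case, $\mathcal J=\mathcal J_{\rm rel}$ for all $g$ and $C$. Under (H1), problem (P) has a solution for every closed preference.*

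*(ii) In the autonomous case, assume (H2). Then $\mathcal J$ and $\mathcal J_{\rm rel}$ have the same Pareto minimal points. If (H1) also holds, then for every $v\in\mathcal J_{\rm rel}$ problem (P) has a Pareto solution with cost at most $v$.*

**Proof.** Under (H1) the feasible relaxed trajectories with $z(a)=0$ are uniformly bounded and uniformly Lipschitz. So $\mathcal J_{\rm rel}$ is compact and nonempty.

(i) Here $\dot x_1=1$, so (B) applies to every relaxed trajectory. Existence follows from Lemma 2.4.

(ii) Let $(y,\mu)$ be relaxed on $[a,b]$. We remove the times at which it rests. Put

$$S=\{t:\dot x(t)\ne0\},\qquad s(t)=a+|S\cap[a,t]|,\qquad b'=s(b),$$

and let $t(s)$ be the least $t$ with $s(t)=s$. The map $t(\cdot)$ carries Lebesgue measure on $[a,b']$ to Lebesgue measure on $S$. Hence

$$\bar x(s):=x(t(s))=x(a)+\int_a^s\dot x(t(s'))\,ds' .$$

So $\bar x$ is the state of a relaxed trajectory with control $\mu_{t(s)}$. It joins $x(a)$ to $x(b)$, its velocity is nonzero a.e., and its running cost is $\int_S\dot z\,dt\le z(b)-z(a)$.

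Apply (B) to this trajectory and use (H2). We obtain

$$\mathcal J\subset\mathcal J_{\rm rel}\subset\mathcal J+R^m_+ ,$$

so the two sets have the same Pareto minimal points. Under (H1), minimizing the sum of the coordinates over $\{v'\in\mathcal J_{\rm rel}:v'\le v\}$ gives such a point. $\square$

The reparametrization in part (ii) needs no sign condition on $L$ if we look only at the state. This gives a nonlinear bang-bang theorem for reachable sets.

**Corollary 4.3** *Under the assumptions of Theorem 4.1(i), a generic autonomous system has the following properties for all $x_0\in R^n$ and $T\ge0$.*

*(i) The set of states reachable from $x_0$ in time at most $T$ is compact, and is the same for ordinary and relaxed controls.*

*(ii) Every closed target that can be reached from $x_0$ by a relaxed control is reached in the minimal relaxed time by an ordinary control.*

In particular, let $r<2$ and let the control of a generic $C^r$ control-affine system range over a polytope. Then time-optimal controls can always be taken with values in the vertices.

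Property (I) also gives a necessary condition, for which the preference need not be regular in the sense of [23, 14]. Call an ordinary feasible process *locally optimal* if no ordinary feasible process on the same interval and close to it in $W^{1,1}$ has a preferred cost. Every local solution in the sense of [14] is locally optimal.

**Corollary 4.4** *Let $\Phi$ have property (I), and let $\prec$ satisfy condition (a) of Definition 2.3. Let $y_*$ be locally optimal. Then for a.e. $t$ with $\dot x_*(t)\ne0$, every representation*

$$\dot y_*(t)=\sum_i\lambda_i\Phi(x_*(t),u_i),\qquad\lambda_i>0,\quad\sum_i\lambda_i=1,$$

*satisfies $f(x_*(t),u_i)=\dot x_*(t)$ for all $i$.*

**Proof.** Among the measures that represent $\dot y_*(t)$, select $\mu_t$ measurably so as to maximize the total variance of $f(x_*(t),\cdot)$. If the conclusion fails, (I) gives arbitrarily short interior pieces of $y_*$. Since $\{0\}\times R^m\subset E$, replacing one such piece produces every cost vector near that of $y_*$, without changing $x_*$ outside the piece. One of these vectors is preferred, by (a). The change in $W^{1,1}$ is $O(\ell)$, where $\ell$ is the length of the piece. This contradicts local optimality. $\square$

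We finish with two examples. The first proves Theorem 4.1(ii).

**Example 4.5** Let $n\ge2$ and $r\ge2$, and let $u_+,u_-$ be isolated points of $U$. For $|x|\le2$ put

$$f(x,u_\pm)=(1,\pm1,0,\dots,0),\qquad L_1(x,u_\pm)=1+x_2^2 .$$

For all other $u$ put $f=(1,0,\dots,0)$ and $L_1=3$. Let the remaining costs equal $1$, and extend the data to an element of $\mathcal S^\infty$. Let $\Phi$ be $C^2$-close to this model. Below, $o(1)$ tends to zero with the distance.

Consider the minimization of $z_1(b)-4x_1(b)$, with $y(0)=0$ and $0\le b\le1/2$. The running value $L_1-4f_1$ is negative, so a minimizer has $b=1/2$. The relaxed problem has a minimizer, and $\dot x_1>0$ along it. If (B) held, an ordinary process would attain the same value.

Apply the maximum principle to this ordinary process. Its costate has $z_1$-component $-1$ and $x_1$-component $4+o(1)$. The larger of the two values $\langle p,\Phi(x,u_\pm)\rangle$ is at least $11/4-o(1)$, while the other controls give $1+o(1)$. So only $u_+$ and $u_-$ are used.

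Write $\Phi_\pm=\Phi(\cdot,u_\pm)$ and $\phi=\langle p,\Phi_+-\Phi_-\rangle$. Then $\dot\phi=\langle p,[\Phi_-,\Phi_+]\rangle$. Almost everywhere on the set where $u=u_\pm$,

$$\ddot\phi=\langle p,[\Phi_\pm,[\Phi_-,\Phi_+]]\rangle=\pm4+o(1).$$

So $\phi$ cannot vanish on an interval, and $|\phi|$ is strictly convex on every interval where $\phi\ne0$. It follows that $\phi$ has at most one zero.

The control is therefore constant on an interval of length $1/4$, which gives $\int x_2^2\,dt\ge\frac1{768}-o(1)$. The cost is at least $-\frac32+\frac1{768}-o(1)$. The relaxed control with equal weights on $u_\pm$ has cost $-\frac32+o(1)$. This is a contradiction, so (B) fails for every $\Phi$ near the model. $\square$

The second example shows that the condition $\dot x\ne0$ cannot be removed from (B) in Theorem 4.1(i).

**Example 4.6** Consider the autonomous case with $n=m=1$, any $r$, and any $U$ with at least two points. Let $\omega:U\to[-1,1]$ be continuous and take both values $\pm1$. Take a system with

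$$f=\omega(u),\qquad L=2-\omega(u)^2+x^2\qquad(|x|\le2),$$

and let $\mathcal O$ be the open set of systems at uniform distance less than $1/20$ from it. For $\Phi\in\mathcal O$ and $|x|\le1$, put

$$\Lambda(x)=\min\{v:(0,v)\in\operatorname{co}\Phi(x,U)\}.$$

Then $|\Lambda(x)-1-x^2|\le1/20$, and $\Lambda$ is continuous in $(\Phi,x)$. Adding a function of $x$ to $L$ adds the same function to $\Lambda$. So for a generic $\Phi\in\mathcal O$, the function $\Lambda$ is constant on no interval.

Fix such a $\Phi$, and let $x_0$ minimize $\Lambda$ on $[-1,1]$. Then $|x_0|<1/3$. A relaxed trajectory can rest at $x_0$ for the time $1/2$ at the cost $\Lambda(x_0)/2$.

Supporting lines of the sets $\operatorname{co}\Phi(x,U)$ give a bounded Borel function $q$ with $L(x,u)\ge\Lambda(x)+q(x)f(x,u)$. An ordinary trajectory from $x_0$ to $x_0$ of duration $1/2$ stays in $[-1,1]$ and has $\int q(x)\dot x\,dt=0$. Its cost is therefore at least

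$$\int_0^{1/2}\Lambda(x(t))\,dt\ge\frac{\Lambda(x_0)}2 .$$

Equality would force $x\equiv x_0$. Then $|\omega(u(t))|\le1/20$ and $L>\Lambda(x_0)$ a.e., so equality is impossible. No ordinary trajectory has the duration, endpoints and cost of the resting one. $\square$

**Remark 4.7** The topology of $\mathcal S^r$ controls derivatives in $x$ but not in $u$, and Step 2 of the proof of Theorem 3.3 uses this. We make no claim for topologies that also control derivatives in $u$. Nor do we treat pathwise state constraints or data that are only measurable in time.

## References

[1] G. Alberti, M. Csörnyei and D. Preiss, *Structure of null sets in the plane and applications*, in European Congress of Mathematics, Eur. Math. Soc., Zürich, 2005, pp. 3–22.

[2] R. J. Aumann, *Integrals of set-valued functions*, J. Math. Anal. Appl., 12 (1965), pp. 1–12.

[3] B. Bonnard and I. Kupka, *Generic properties of singular trajectories*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 14 (1997), pp. 167–186.

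[4] U. Boscain and B. Piccoli, *Optimal Syntheses for Control Systems on 2-D Manifolds*, Springer, 2004.

[5] A. Bressan and B. Piccoli, *A Baire category approach to the bang-bang property*, J. Differential Equations, 116 (1995), pp. 318–337.

[6] A. Cellina and G. Colombo, *On a classical problem of the calculus of variations without convexity assumptions*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 7 (1990), pp. 97–106.

[7] L. Cesari, *Optimization: Theory and Applications*, Springer, 1983.

[8] Y. Chitour, F. Jean and E. Trélat, *Singular trajectories of control-affine systems*, SIAM J. Control Optim., 47 (2008), pp. 1078–1095.

[9] J.-M. Coron, L. Deng and X. Zhang, *A Palais–Smale type condition for optimal control problems*, arXiv:2610.13070, 2026.

[10] T. Donchev, *Generic properties of differential inclusions and control problems*, in Numerical Analysis and Its Applications, Lecture Notes in Comput. Sci. 3401, Springer, 2005.

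[11] B. S. Goh, *Necessary conditions for singular extremals involving multiple control variables*, SIAM J. Control, 4 (1966), pp. 716–731.

[12] A. D. Ioffe and A. J. Zaslavski, *Variational principles and well-posedness in optimization and calculus of variations*, SIAM J. Control Optim., 38 (2000), pp. 566–581.

[13] H. J. Kelley, *A second variation test for singular extremals*, AIAA J., 2 (1964), pp. 1380–1382.

[14] B. T. Kien, N.-C. Wong and J.-C. Yao, *Necessary conditions for multiobjective optimal control problems with free end-time*, SIAM J. Control Optim., 47 (2008), pp. 2251–2274.

[15] A. J. Krener, *The high order maximal principle and its application to singular extremals*, SIAM J. Control Optim., 15 (1977), pp. 256–293.

[16] B. S. Mordukhovich, *Existence of optimum controls*, J. Soviet Math., 7 (1977), pp. 850–886.

[17] M. Motta, M. Palladino and F. Rampazzo, *Unbounded control, infimum gaps, and higher order normality*, SIAM J. Control Optim., 60 (2022), pp. 1436–1462.

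[18] L. W. Neustadt, *The existence of optimal controls in the absence of convexity conditions*, J. Math. Anal. Appl., 7 (1963), pp. 110–117.

[19] C. Olech, *Extremal solutions of a control system*, J. Differential Equations, 2 (1966), pp. 74–101.

[20] R. B. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.

[21] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, 1972.

[22] A. J. Zaslavski, *Generic well-posedness of optimal control problems without convexity assumptions*, SIAM J. Control Optim., 39 (2000), pp. 250–280.

[23] Q. J. Zhu, *Hamiltonian necessary conditions for a multiobjective optimal control problem with endpoint constraints*, SIAM J. Control Optim., 39 (2000), pp. 97–112.
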